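\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dM}{d_{\mathcal M}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Hess}{\mathrm{Hess}}
\newcommand{\slope}{\mathrm{sl}}

\title{Safeguarded Score-Aware Policy-Gradient:\\ Global Convergence and Logarithmic Regret\\ without a Stable Initialization}
\author{Claude}
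\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Comte, Jonckheere, Sanders and Senen-Cerda proved that policy gradient with score-aware gradient estimators (SAGEs) converges in average-reward Markov decision processes with countably many states, provided that it starts near a nondegenerate maximizer. Their failure probability does not vanish with the number $T$ of samples, and their regret bound has a linear term. We add two safeguards to projected SAGE ascent. Almost surely, they intervene only finitely often. The resulting method converges to the global maximizers in a compact convex parameter set from every initial parameter, stable or not. It uses one trajectory and knows no stable policy. When instability is costly, geometric ergodicity is needed only at the maximizers. At nondegenerate maxima, the performance gap is of order $1/T$ and the expected regret is $O(\log T)$, also for unbounded rewards. A tuning-free variant adapts to degenerate maxima of unknown order $\gamma>2$, with regret $O(T^{(\gamma-2)/(2\gamma-2)})$. We show that no algorithm improves on these orders.
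\end{abstract}

\section{Introduction}

Policy-gradient methods tune a controller using the trajectory that the controller generates. In queueing systems and stochastic networks this is delicate. The state space is infinite, costs are unbounded, and the system cannot be reset. Some parameters make the queues unstable, and which ones do so depends on rates that the learner does not know. In addition, the average reward $J$ is usually not concave.

\citet{CJSS} studied this setting for score-aware gradient estimators (SAGEs), which use a product-form stationary distribution in place of a value function. Their main result (their Theorem~2) assumes a Lyapunov function around a maximizer and a nondegenerate Hessian. It also assumes that the first iterate is close to that maximizer. For suitable schedules, it bounds the probability that the iterate after $T$ samples is $\epsilon$-suboptimal by
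\begin{equation}\label{eq:old}
c\bigl(\epsilon^{-2}T^{-1+\zeta}+\alpha^2/\ell\bigr)+o(1).
\end{equation}
Here $\zeta>0$ can be made small, and $\alpha$ and $\ell$ are the initial step and batch sizes. The term $\alpha^2/\ell$ accounts for the iterates that leave the neighborhood, after which nothing is known about them.

We strengthen this theorem in four ways.
\begin{itemize}
\item \emph{Global convergence.} The initial parameter is arbitrary and may be unstable. The iterates converge almost surely to the set of global maximizers.
\item \emph{Faster rates.} At nondegenerate maxima, \eqref{eq:old} becomes $C(\epsilon T)^{-q/2}$, where $q$ is limited only by the moments of the rewards. The expected regret is $O(\log T)$, without conditioning on any event.
\item \emph{Degenerate maxima.} The Hessian condition is replaced by growth of an arbitrary order that the algorithm need not know. For softmax policies with bounded features on a box or a ball, such growth is automatic.
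\item \emph{Optimality.} We prove matching lower bounds in a product-form model with six states.
\end{itemize}

\subsection{Two Safeguards}

We cut the trajectory at its returns to the initial state. The first safeguard is a \emph{sweep}. When a cycle lasts too long, the learner runs through a dense list of parameters, holding each one much longer than all earlier ones together. Some of these parameters are close to a maximizer, and they end the cycle, although the learner does not know which they are.

The second safeguard is a \emph{screening test}. By reweighting the first few steps of each cycle, the learner estimates a truncated version of $J$ on the whole parameter set. The estimate is valid even when the sampling policy is unstable, and it costs no extra samples. The iterate jumps to another parameter only if that parameter looks clearly better. Otherwise it takes a local step.

\subsection{Convergence of the Safeguarded Method}

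Table~\ref{tab} compares the guarantees at nondegenerate maxima.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
 & \citet{CJSS} & Theorem~\ref{thm:main}\\ \hline\hline
Initial parameter & near a maximizer & arbitrary\\ \hline
Limiting failure probability & $O(\alpha^2/\ell)$ & $0$\\ \hline
Samples for accuracy $\epsilon$ & $O(\epsilon^{-2-\zeta})$ & $O(\epsilon^{-1})$\\ \hline
Regret, bounded rewards & $O(T^{2/3+\zeta}+\alpha^2T/\ell)$ & $O(\log T)$\\ \hline
Same, tuned to the horizon & $O(T^{3/4+\zeta})$ & $O(\log T)$\\ \hline
Regret, unbounded rewards & $O(T^{2/3+\zeta})$, given no escape & $O(\log T)$\\ \hline
\end{tabular}
\caption{Guarantees at nondegenerate maxima.}\label{tab}
\end{table}

The result has limits. It concerns a modified algorithm, as any global result must, since plain gradient ascent can converge to a local maximum. It counts samples and not computation, and the screening test is a nonconvex maximization over the parameter set. The constants depend on the instance, in particular on return times, and can be very large. Finally, the benchmark is the best parameter in a compact set, and the policies must have bounded logarithmic derivatives.

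\section{Related Works}

\subsection{Regeneration, Reweighting, and Stability}

Likelihood-ratio estimation over regenerative cycles is classical \citep{Glynn}, as is optimizing the reweighted objective \citep{RS}. \citet{MTs} use regenerative cycles for policy gradient. Reweighting within an exponential family appears in \citet{GT}, and the SAGE is due to \citet{CJSS}. In episodic problems, \citet{Metelli} use importance sampling to share data between policies. They obtain constant regret for finite policy classes with finite R\'enyi divergences. In our setting, the weights of a full cycle may have infinite variance, and a cycle of the sampling policy may never end.

Learning methods for infinite state spaces commonly fall back on a \emph{known} stabilizing policy. Examples are \citet{LXM}, \citet{Murthy} and, with a generative model, \citet{LC}. Our time-out within a cycle is close to a device of \citet{SSM}. The sweep takes the place of the known policy. Our way of expressing that instability is costly is the near-monotonicity condition of \citet{Borkar}.

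\subsection{Rates for Stochastic Gradient and Policy-Gradient Methods}

The analysis of \citet{CJSS} extends that of \citet{FGJ} to Markovian data. Faster rates are known under global structure. \citet{CDT} obtain the rate $O(\log^2T/T)$ for strongly convex objectives, with a Lyapunov function common to all admissible parameters. \citet{Kar} and \citet{Sarkar} prove high-probability bounds under a Polyak--\L ojasiewicz inequality with Markovian noise. \citet{CLH} obtain regret $O(\log^2T)$ for pricing and capacity sizing in a single queue, under a convexity condition on a stable parameter region. We know of no earlier logarithmic regret bound for a general nonconcave policy class that contains unstable policies.

Geometrically growing batches are a standard tool \citep{FS}. The exponent $\gamma/(2\gamma-2)$ for growth of order $\gamma$ is also familiar. It appears in offline value-based policy learning \citep{WBG} and in online optimization over curved sets \citep{Huang,TI}. Our lower bound adapts the geometry of the latter works. What we add is that these rates are attainable online and globally, with no prior knowledge of which policies are stable.

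\section{Problem Formulation}

\subsection{Basic Notation}

We write $|\cdot|$ for the Euclidean norm and the associated operator norm, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. For a function on $X\subset\R^n$, we set $|f|_{C^2(X)}=\sup_X(|f|+|\nabla f|+|\Hess f|)$. The letters $C$ and $c$ denote positive constants that may change from line to line. They may depend on the instance, the inputs of the algorithm, and the moment order under consideration. They never depend on time, the epoch, the accuracy $\epsilon$, or the initial parameter.

\subsection{Markov Decision Process and Policies}

The Markov decision process (MDP) has countable state and action spaces. Given $Y_t=(S_t,A_t)$, an unknown kernel generates a real reward $R_{t+1}$, with mean $r(Y_t)$, and the next state $S_{t+1}$. The initial state is $S_0=s_0$.

The learner knows a family of policies $\pi(a|s,\theta)>0$, indexed by an open convex set $O\subset\R^n$. It uses parameters from a compact convex set $K\subset O$ of diameter $D_K$. The state chain is assumed irreducible for one parameter, and hence for all. For a deterministic sequence $\boldsymbol\theta=(\theta_t)_{t\ge0}$, let $\Pp_{\boldsymbol\theta}$ be the law of the process when $A_t\sim\pi(\cdot|S_t,\theta_t)$. We write $\Pp_\theta$ when the sequence is constant.

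\begin{assumption}[Policies]\label{a:pol}
Each $\log\pi(a|s,\cdot)$ is $C^2$ on $O$. Its gradient and Hessian have norm at most $B$, uniformly in $(s,a)$.
\end{assumption}

\begin{assumption}[Rewards]\label{a:rew}
There are $v>2$ and $\kappa,C\ge0$ such that $\E_{\boldsymbol\theta}[|R_{t+1}|^v]^{1/v}\le C(t+1)^\kappa$ for all $t\ge0$ and all sequences $\boldsymbol\theta$ in $K$.
\end{assumption}

Assumption~\ref{a:pol} holds for softmax policies with bounded features. Assumption~\ref{a:rew} does not involve stability. It holds, for example, for queues with bounded arrivals per step and polynomial costs. Together with irreducibility, it makes every $r(y)$ finite.

\subsection{Regenerative Analysis and Optimality Criterion}

Let $\tau=\min\{t\ge1:S_t=s_0\}$. We call $\theta$ \emph{stable} if $\E_\theta[\tau]<\infty$, and \emph{geometrically stable} if $\E_\theta[e^{c\tau}]<\infty$ for some $c>0$. Define the occupation measures
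\[
\nu^k_\theta(y)=\E_\theta\Bigl[\sum_{t<\tau\wedge k}\ind{Y_t=y}\Bigr],\qquad \nu_\theta=\nu_\theta^\infty .
\]
If $\theta$ is stable, with stationary distribution $p(\cdot|\theta)$, then
\begin{equation}\label{eq:occ}
\nu_\theta(s,a)=\frac{p(s|\theta)\,\pi(a|s,\theta)}{p(s_0|\theta)}.
\end{equation}
The average reward of a stable parameter, and the truncated average reward of any $\theta\in K$, are
\[
J(\theta)=\frac{\sum_y\nu_\theta(y)r(y)}{\E_\theta[\tau]},\qquad
J_k(\theta)=\frac{\sum_y\nu^k_\theta(y)r(y)}{\E_\theta[\tau\wedge k]},\quad k\ge1 .
\]
Assumption~\ref{a:stab} below ensures that $J$ is well defined in $[-\infty,\infty)$. We set $J(\theta)=-\infty$ for unstable $\theta$, and
\[
J^\star=\sup_KJ,\qquad \cM=\{\theta\in K:J(\theta)=J^\star\},\qquad \Delta=J^\star-J,\qquad \dM=\mathrm{dist}(\cdot,\cM).
\]
The regret of a learner is $\Reg(T)=\E\bigl[TJ^\star-\sum_{t=1}^TR_t\bigr]$.

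\section{A Safeguarded Score-Aware Method}

\subsection{Path Weights and Score-Aware Weights}

A \emph{cycle} is the part of the trajectory between two successive visits to $s_0$. Within a cycle we count time from $0$ and call it the \emph{age}. The \emph{path weight} at age $t$ is
\[
W_t(\theta'|\theta)=\prod_{u=0}^t\frac{\pi(A_u|S_u,\theta')}{\pi(A_u|S_u,\theta)} .
\]
It can be computed in every MDP. The structural assumption of \citet{CJSS} provides a second weight, which depends only on the current state and action.

\begin{assumption}[Product form, optional]\label{a:pf}
The learner knows a statistic $x$ with values in $\R^d$ and a differentiable map $\rho:O\to\R^d_{>0}$ with the following property. For some unknown $\Phi>0$ and every stable $\theta\in O$, we have $p(s|\theta)\propto\Phi(s)\prod_{i=1}^d\rho_i(\theta)^{x_i(s)}$.
\end{assumption}

The \emph{score-aware weight} is
\begin{equation}\label{eq:saw}
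\frac{\pi(A_t|S_t,\theta')}{\pi(A_t|S_t,\theta)}\prod_{i=1}^d\Bigl(\frac{\rho_i(\theta')}{\rho_i(\theta)}\Bigr)^{x_i(S_t)-x_i(s_0)} .
\end{equation}
It uses only increments of $\log\rho$, which are determined by the Jacobian $\mathrm D\log\rho$. By \eqref{eq:occ}, it equals $\nu_{\theta'}(Y_t)/\nu_\theta(Y_t)$ when both parameters are stable. From now on, $w_t(\theta'|\theta)$ denotes either the path weight or, under Assumption~\ref{a:pf}, the weight \eqref{eq:saw}. All our results hold for both choices.

\subsection{Local and Global Estimators}

Fix $b>1$, and for $m\ge1$ set
\[
N_m=\lceil b^m\rceil,\qquad h_m=m^2,\qquad k_m=\lceil m^{2/3}\rceil,\qquad \omega_m=e^{-\sqrt m}.
\]
Epoch $m$ consists of $N_m$ cycles, each of which uses the parameter $\Theta_m$ at all ages below $h_m$. Let $\sum^{(k)}$ denote summation over these cycles and over their ages $t<\tau\wedge k$. For $\theta\in O$, define
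\[
\widehat J_m(\theta)=\frac{\sum^{(h_m)}w_t(\theta|\Theta_m)R_{t+1}}{\sum^{(h_m)}w_t(\theta|\Theta_m)},\qquad
\widetilde J_m(\theta)=\frac{\sum^{(k_m)}W_t(\theta|\Theta_m)R_{t+1}}{\sum^{(k_m)}W_t(\theta|\Theta_m)} .
\]
We use $\widehat J_m$ near $\Theta_m$ and $\widetilde J_m$ on all of $K$. Let $H_m=\nabla\widehat J_m(\Theta_m)$. With score-aware weights, the quotient rule gives
\[
H_m=\mathrm D\log\rho(\Theta_m)^\top\,\widehat{\mathrm{Cov}}[R,x(S)]+\widehat{\mathrm{Cov}}[R,\nabla\log\pi(A|S,\Theta_m)],
\]
where $\widehat{\mathrm{Cov}}$ is the empirical covariance over the samples in $\sum^{(h_m)}$. The score of the policy has mean zero, so the last term estimates $\E[R\,\nabla\log\pi(A|S,\Theta_m)]$. Thus $H_m$ is a SAGE in the sense of \citet[Section~4.2]{CJSS}.

\subsection{The Algorithm}

Fix a sequence $(z_i)_{i\ge0}$ that is dense in $K$. The \emph{sweep} $(\varphi_t)_{t\ge1}$ is defined by
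\[
\varphi_t=z_i\quad\text{if } j!\le t<(j+1)! \text{ and } j \text{ is an odd multiple of } 2^i .
\]
For the tuning-free variant we also need the \emph{slope}
\[
\slope_m(\theta)=\sup\Bigl\{\frac{(\widehat J_m(\theta')-\widehat J_m(\theta))^+}{|\theta'-\theta|}:\ \theta'\in K\setminus\{\theta\},\ |\theta'-\Theta_m|\le\frac3m\Bigr\}.
\]
This function is lower semicontinuous, so it attains its minimum on compact sets. Points of small slope are approximate maximizers in the sense of \citet{Ekeland}.

\begin{algo}\label{alg}
Choose any $\Theta_1\in K$. For $m=1,2,\dots$, do the following, breaking ties by a fixed measurable rule.
\begin{enumerate}
\item Run $N_m$ cycles. At age $t$, use the parameter $\Theta_m$ if $t<h_m$, and $\varphi_t$ otherwise.
\item If $\max_K\widetilde J_m>\widetilde J_m(\Theta_m)+\omega_m$, then \emph{jump}: let $\Theta_{m+1}$ maximize $\widetilde J_m$ over $K$.
\item Otherwise take a local step, of the same type in every epoch:
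\begin{itemize}
\item[(G)] \emph{gradient step}: $\Theta_{m+1}$ is the Euclidean projection of $\Theta_m+\alpha H_m$ onto $K$;
\item[(S)] \emph{slope step}: $\Theta_{m+1}$ minimizes $\slope_m$ over $\{\theta\in K:|\theta-\Theta_m|\le1/m\}$.
\end{itemize}
\end{enumerate}
\end{algo}

We write $t_m$ for the starting time of epoch $m$, and $m(t)$ for the epoch that contains time $t$.

\section{A Global Convergence Result}

\subsection{Assumptions on Stability and Growth}

\begin{assumption}[Stability]\label{a:stab}
At least one of the following holds.
\begin{itemize}
\item[(a)] There is $J^\circ\in\R$ such that $r(y)>J^\circ$ for only finitely many pairs $y$, while $J(\theta)>J^\circ$ for some $\theta\in K$. Moreover, each $\theta\in\cM$ is geometrically stable.
\item[(b)] Each $\theta\in K$ is geometrically stable.
\end{itemize}
\end{assumption}

\begin{assumption}[Growth]\label{a:gro}
There are $\gamma>1$ and $c_0>0$ such that $\Delta(\theta)\ge c_0\,\dM(\theta)^\gamma$ for all $\theta\in K$ in some neighborhood of $\cM$.
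\end{assumption}

Case (a) is the one of interest for queues with holding costs. It allows transient and null recurrent policies in $K$, and it asks for no uniformity over parameters. Case (b) covers finite state spaces and the local setting of \citet{CJSS}. In both cases $\cM$ is nonempty and compact (Lemma~\ref{lem:land}). It need not be connected or a manifold, and $J$ may have other local maxima. A nondegenerate Hessian corresponds to $\gamma=2$.

\subsection{Global Convergence and Regret}

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{a:pol}, \ref{a:rew}, \ref{a:stab} and \ref{a:gro} hold, and let $\beta=\gamma/(2\gamma-2)$. Run Algorithm~\ref{alg} from any $\Theta_1\in K$ in one of two ways:
\begin{itemize}
\item[(G)] with gradient steps, provided that $\gamma=2$ and $\nabla J=0$ on $\cM$, using $\alpha\in(0,\alpha_0]$ and $b\in(1,1+c_0\alpha]$, where $\alpha_0>0$ depends only on the instance;
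\item[(S)] with slope steps and any $b>1$.
\end{itemize}
Then the following statements hold.
\begin{itemize}
\item[(i)] For every $q\in[2,v)$ there is $C$ such that, for all $T\ge1$ and $\epsilon\in(0,1]$,
\[
\Pp\bigl[J(\Theta_{m(t)})<J^\star-\epsilon\ \text{ for some }t\ge T\bigr]\le C\bigl(\epsilon^{1/\beta}\,T\bigr)^{-q/2}.
\]
\item[(ii)] There is $C$ such that, for all $T\ge2$,
\[
\Reg(T)\le\begin{cases}C&\text{if }\gamma<2,\\ C\log T&\text{if }\gamma=2,\\ C\,T^{(\gamma-2)/(2\gamma-2)}&\text{if }\gamma>2.\end{cases}
\]
\item[(iii)] Almost surely, $\dM(\Theta_m)\to0$, and only finitely many epochs use the sweep or end with a jump.
\end{itemize}
\end{theorem}

For $\gamma\ge2$, integrating (i) over $\epsilon$ with some $q>2$ gives $\E[\min\{1,\Delta(\Theta_{m(T)})\}]=O(T^{-\beta})$. By (iii), variant (G) with score-aware weights eventually coincides with projected SAGE ascent. Variant (S) uses no constant of the instance.

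The next corollary specializes the theorem to the hypotheses under which \eqref{eq:old} was proved. Assumption~\ref{a:pol} is not among those hypotheses. It does hold for the softmax policies used in the proof of \eqref{eq:old}, and in all three examples of that paper.

\begin{corollary}[Local setting]\label{cor:local}
Suppose that Assumptions~1--7 of \citet{CJSS} hold at a maximizer $\theta^\star$, and that Assumption~\ref{a:pol} holds near $\theta^\star$. There is $\mathfrak r_0>0$ with the following property. If $K$ is a closed ball of radius $\mathfrak r\in(0,\mathfrak r_0]$ whose center is within $\mathfrak r/2$ of $\theta^\star$, then both variants of Theorem~\ref{thm:main} apply, with $\gamma=2$ and $v=16$. In particular, whether or not the rewards are bounded,
\[
\Pp[J(\Theta_{m(T)})<J^\star-\epsilon]\le C(\epsilon T)^{-7}\qquad\text{and}\qquad\Reg(T)\le C\log T .
\]
\end{corollary}

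For analytic policies, no assumption on the shape of $J$ is needed.

\begin{proposition}[Analytic policies]\label{prop:an}
Suppose that Assumptions~\ref{a:pol}, \ref{a:rew} and \ref{a:stab} hold and that $K$ is a ball or a polytope. Suppose also that the functions $\log\pi(a|s,\cdot)$ extend holomorphically to a common complex neighborhood of $K$, with uniformly bounded gradients. Then Assumption~\ref{a:gro} holds for some $\gamma$. Hence variant (S) has regret $O(T^{1/2-\zeta})$ for some $\zeta>0$.
\end{proposition}

Such extensions exist for softmax policies with bounded features. They also exist whenever the family $\{\pi(a|s,\cdot)\}$ consists of finitely many real-analytic functions. The two results are proved in Appendices~\ref{app:local} and~\ref{app:an}.

\subsection{Lower Bound}

Proposition~4 of \citet{CJSS} shows that the plain recursion can fail with a probability that does not vanish. Theorem~\ref{thm:main} shows that this obstacle belongs to the recursion and not to the learning problem. The next result, proved in Appendix~\ref{app:low}, identifies the limits that apply to every learner.

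\begin{proposition}\label{prop:low}
Let $\gamma\ge2$ and $\beta=\gamma/(2\gamma-2)$. There is a family of six-state MDPs, indexed by $u\in[-\frac12,\frac12]$, that share $K$, $\pi$, $r$, $x$ and $\rho$ and satisfy Assumptions~\ref{a:pol}--\ref{a:gro} with common constants, such that the following holds. For every learner that picks $\theta_t\in K$ from the history at each time $t$, and for all large $T$,
\[
\sup_u\E_u[\Delta_u(\theta_T)]\ge cT^{-\beta},\qquad
\sup_u\Reg_u(T)\ge\begin{cases}c\log T&\text{if }\gamma=2,\\ c\,T^{(\gamma-2)/(2\gamma-2)}&\text{if }\gamma>2.\end{cases}
\]
The constant $c>0$ depends only on $\gamma$.
\end{proposition}

\subsection{Proof Outline for Theorem~\ref{thm:main}}

The proof has four steps, each stated as a lemma under the hypotheses of the theorem. Appendix~\ref{app:main} proves the lemmas and combines them.

\subsubsection*{Step 1: The Truncated Objective Locates the Maximizers}

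\begin{lemma}\label{lem:land}
Under Assumptions~\ref{a:pol}, \ref{a:rew} and \ref{a:stab}, the set $\cM$ is nonempty and compact. For every sufficiently small $\delta_0>0$, the set $V=\{\theta\in K:\dM(\theta)\le\delta_0\}$ satisfies, for some $c_1>0$,
\[
\sup_{\theta\in V}\Pp_\theta[\tau>t]\le Ce^{-c_1t},\qquad
\sup_V|J_k-J|\le Ce^{-ck},\qquad
\limsup_{k\to\infty}\,\sup_{K\setminus V}J_k<J^\star .
\]
\end{lemma}

We fix such a $\delta_0$, small enough that Assumption~\ref{a:gro} holds on $V$. For variant (G) we also require \eqref{eq:angle} below. The set $V$ appears only in the analysis.

\subsubsection*{Step 2: The Sweep Ends Every Cycle}

Let $\Pp_{\theta,h}$ be the law of a cycle that uses $\theta$ at ages below $h$ and the sweep afterwards. Define
\[
\Xi=\sum_{t<\tau}(J^\star-R_{t+1}),\qquad \Gamma=\tau^2\sum_{t<\tau}(1+|R_{t+1}|).
\]

\begin{lemma}\label{lem:cyc}
Let $h\ge1$.
\begin{itemize}
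\item[(i)] For all $\theta\in K$, under $\Pp_{\theta,h}$, we have $\|\tau\|_p\le C_ph^2$ for every finite $p\ge1$, and $\|\Gamma\|_2\le Ch^{2\kappa+6}$.
\item[(ii)] For all $\theta\in V$, we have $\E_{\theta,h}[\Gamma]\le C$ and $\E_{\theta,h}[\Xi]\le C\Delta(\theta)+Ce^{-ch}$.
\end{itemize}
\end{lemma}

Thus, even with an unstable parameter, a cycle of epoch $m$ has an expected cost that is polynomial in $m$, and so polylogarithmic in $N_m$.

\subsubsection*{Step 3: The Estimators Are Accurate}

The function $J$ is $C^2$ on an open set containing $V$ (Lemma~\ref{lem:w}). For large $m$ we may therefore define
\[
\cE_m=\Bigl\{\sup_K|\widetilde J_m-J_{k_m}|\le\omega_m^2\Bigr\},\qquad
\xi_m=\ind{\Theta_m\in V}\min\Bigl\{1,\sup_{\substack{\theta\in K\\|\theta-\Theta_m|\le3/m}}|\nabla\widehat J_m(\theta)-\nabla J(\theta)|\Bigr\}.
\]

\begin{lemma}\label{lem:est}
For every $q\in[2,v)$ and all large $m$, we have $\Pp[\cE_m^c]\le CN_m^{-q/2}$ and $\|\xi_m\|_q\le CN_m^{-1/2}$.
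\end{lemma}

\subsubsection*{Step 4: The Error of the Iterates}

Let $G_m=\Delta(\Theta_m)^{1/(2\beta)}$ if $\Theta_m\in V$, and $G_m=1$ otherwise. These variables are uniformly bounded.

\begin{lemma}\label{lem:it}
For every $q\in[2,v)$ and all $m\ge1$, we have $\|G_m\|_q\le CN_m^{-1/2}$.
\end{lemma}

In particular, $\Pp[\Theta_m\notin V]\le CN_m^{-q/2}$. Since we can take $q>2$, Step~2 shows that the epochs spent outside $V$ have a finite total expected cost.

\section{Examples}

We apply the theorem to the three models of \citet[Section~6]{CJSS}. Their nondegeneracy assumption fails in general for admission control, fails for the Ising model, and is left unverified for load balancing. In each case our benchmark is the best parameter in $K$.

\subsection{Admission Control in an Overloaded Queue}\label{sec:mm1}

An M/M/1 queue with unknown arrival and service rates $\lambda$ and $\mu$ starts empty and is observed at arrival times. Each admitted job earns $g>0$, and each job in the system costs $\eta>0$ per unit of time. For a threshold $k\ge0$ and $\theta\in\R^{k+1}$, a job that finds $s$ others is admitted with probability $u_{\min(s,k)}$, where $u_i=1/(1+e^{-\theta_i})$. The parameter is stable if and only if $\lambda u_k<\mu$.

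\begin{proposition}\label{prop:mm1}
Let $K$ be any box that contains a stable parameter. Then Assumptions~\ref{a:pol}--\ref{a:gro} hold with $\gamma=2$ and every $v>2$. Hence variant (S) has regret $O(\log T)$ from every initial parameter in $K$.
\end{proposition}

The proof is in Appendix~\ref{app:mm1}. Algorithms tailored to admission control already have very small regret \citep{CSZ}. The example shows that our general hypotheses can be checked when $K$ contains unstable policies.

\subsection{Load Balancing and the Ising Model}

Both models have finite irreducible state spaces, finite action spaces, bounded rewards and real-analytic policies. Assumptions~\ref{a:pol}, \ref{a:rew} and \ref{a:stab}(b) therefore hold on every box $K$, with $O$ a bounded convex neighborhood of $K$. By Proposition~\ref{prop:an}, variant (S) converges almost surely to the global maximizers in $K$. Its regret is $O(T^{1/2-\zeta})$ for some $\zeta>0$, and $O(\log T)$ whenever the growth is quadratic.

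\section{Conclusion}

Two safeguards that are eventually inactive turn the local guarantee for SAGE ascent into a global one, with optimal dependence on the horizon. The learner needs no stable policy, and the slope step needs no knowledge of the geometry of the maxima. We have not obtained constants that scale well with the size of the system. We also do not compete with deterministic policies that are reached only as $|\theta|\to\infty$. Both questions remain open here.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Preliminaries}

\paragraph{Change of measure.} Let $\boldsymbol\theta$ and $\boldsymbol\theta'$ be sequences in $O$. The transition kernel cancels in the likelihood ratio. So the density of $\Pp_{\boldsymbol\theta'}$ with respect to $\Pp_{\boldsymbol\theta}$, on the trajectory up to $(R_{t+1},S_{t+1})$, is $\prod_{u\le t}\pi(A_u|S_u,\theta_u')/\pi(A_u|S_u,\theta_u)$. By Assumption~\ref{a:pol},
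\begin{equation}\label{eq:cm}
\Pp_{\boldsymbol\theta'}[\tau>t]\le\exp\Bigl(B\sum_{u<t}|\theta'_u-\theta_u|\Bigr)\,\Pp_{\boldsymbol\theta}[\tau>t].
\end{equation}
For constant sequences the density is $W_t(\theta'|\theta)$. If all points of $X\subset O$ are within $\delta$ of $\theta$, then
\begin{equation}\label{eq:W}
|W_t(\cdot|\theta)|_{C^2(X)}\le C(t+1)^2e^{B\delta(t+1)} .
\end{equation}
By dominated convergence, $\nu_\theta^k(y)$, $\Pp_\theta[\tau>k]$ and $J_k(\theta)$ are continuous on $K$ for every finite $k$.

\paragraph{A maximal inequality.} Let $X\subset\R^n$ be bounded, and let $f_1,\dots,f_N$ be independent copies of a random function $f:X\to\R$. Suppose that $|f(\theta)|\le F$ and $|f(\theta)-f(\theta')|\le F|\theta-\theta'|$ on $X$, for a random variable $F$. Then, for $q\ge2$,
\begin{equation}\label{eq:max}
\Bigl\|\sup_{X}\Bigl|\frac1N\sum_{i=1}^Nf_i-\E [f]\Bigr|\Bigr\|_q\le C\,\|F\|_q\,N^{-1/2},
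\end{equation}
where $C$ depends only on $n$, $q$ and the diameter of $X$. This is a special case of Theorem~2.14.1 of \citet{VW}. Indeed, for any probability measure, the $L^2$ covering number of the class at scale $\varepsilon\|F\|_2$ is at most $(C/\varepsilon)^n$ for $\varepsilon\le1$, so the uniform entropy integral is bounded.

\subsection{Proof of Lemma~\ref{lem:land}}

Let $X\subset K$ be a compact set of geometrically stable parameters. If $\Pp_\theta[\tau>t]\le Ce^{-2ct}$, then \eqref{eq:cm} gives $\Pp_{\theta'}[\tau>t]\le Ce^{-ct}$ whenever $|\theta'-\theta|<c/B$. Covering $X$ by finitely many such balls gives a uniform exponential tail on a neighborhood of $X$ in $K$. On this neighborhood, H\"older's inequality and Assumption~\ref{a:rew} give
\begin{equation}\label{eq:tail}
\E_\theta\bigl[(1+|R_{t+1}|)\ind{\tau>t}\bigr]\le Ce^{-ct}.
\end{equation}
The denominators of $J$ and $J_k$ are at least $1$. Hence $|J_k-J|\le Ce^{-ck}$ on the neighborhood, and $J$ is continuous there. In case (b) of Assumption~\ref{a:stab}, all the assertions follow by taking $X=K$.

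In case (a), the function $r$ is bounded above, so $J^\star$ is finite. Write $J_\infty=J$. We prove the following claim.

\smallskip\noindent\emph{If $\theta_j\to\theta$ in $K$, $l_j\to\infty$ in $\{1,2,\dots,\infty\}$, and $\liminf_jJ_{l_j}(\theta_j)\ge J^\star$, then $\theta\in\cM$.}\smallskip

With $l_j=\infty$, the claim shows that $\cM$ is nonempty and closed, so the first paragraph applies to $X=\cM$. With finite $l_j$, the claim and the compactness of $K$ give the last assertion of the lemma.

Let $\mathcal Y=\{y:r(y)>J^\circ\}$, which is a finite set. By irreducibility, each $y\in\mathcal Y$ starts a finite path of positive probability that reaches $s_0$ without revisiting $y$. By Assumption~\ref{a:pol}, the probability of this path is bounded below uniformly on $K$. So the expected number of visits to $y$ before the next visit to $s_0$ is at most a constant $C$, for every starting state and every parameter in $K$. The Markov property at time $k$ gives
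\begin{equation}\label{eq:green}
\nu_{\theta'}(y)\le C\quad\text{and}\quad\nu_{\theta'}(y)\le\nu^k_{\theta'}(y)+C\,\Pp_{\theta'}[\tau>k],\qquad y\in\mathcal Y,\ \theta'\in K.
\end{equation}

Fix $J'\in(J^\circ,J^\star)$. For large $j$ we have $J_{l_j}(\theta_j)\ge J'$, and therefore
\begin{equation}\label{eq:bal}
\sum_y\nu^{l_j}_{\theta_j}(y)\,(J'-r(y))^+\le\sum_{y\in\mathcal Y}\nu_{\theta_j}(y)\,(r(y)-J')^+ .
\end{equation}
The right-hand side is bounded, by \eqref{eq:green}. The continuity of $\nu^k_\cdot(y)$ for each finite $k$ gives $\liminf_j\nu_{\theta_j}^{l_j}(y)\ge\nu_\theta(y)$. By Fatou's lemma, $\sum_y\nu_\theta(y)(J'-r(y))^+$ is finite. Outside $\mathcal Y$ we have $J'-r\ge J'-J^\circ>0$, and $\nu_\theta(\mathcal Y)$ is finite. So $\nu_\theta$ has finite mass, which means that $\theta$ is stable.

In particular, $\Pp_\theta[\tau>k]\to0$. Take $\theta'=\theta_j$ in \eqref{eq:green}, and let first $j$ and then $k$ tend to infinity. This gives $\limsup_j\nu_{\theta_j}(y)\le\nu_\theta(y)$ for $y\in\mathcal Y$. Passing to the limit in \eqref{eq:bal} now yields
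\[
\sum_y\nu_\theta(y)(J'-r(y))^+\le\sum_y\nu_\theta(y)(r(y)-J')^+,
\]
that is, $J(\theta)\ge J'$. Letting $J'\uparrow J^\star$ proves the claim. \qed

\subsection{Proof of Lemma~\ref{lem:cyc}}

The set $V$ has nonempty interior relative to $K$, so it contains some $z_i$. Call $j$ \emph{good} if it is an odd multiple of $2^i$. Consecutive good indices differ by $2^{i+1}$.

Let $j$ be good, with $j!\ge h$. Under $\Pp_{\theta,h}$, the parameter equals $z_i$ at all ages in $[j!,(j+1)!)$. Comparing with $\Pp_{z_i}$ through \eqref{eq:cm} gives
\[
\Pp_{\theta,h}[\tau>(j+1)!]\le C\exp\bigl(BD_K\,j!-c_1(j+1)!\bigr)\le Ce^{-j!}
\]
as soon as $c_1(j+1)\ge BD_K+1$. For large $t$, let $j$ be the largest good index with $(j+1)!\le t$. Then $t<(j+2^{i+1}+1)!\le(j!)^2$. If also $t\ge h^2$, it follows that $j!>\sqrt t\ge h$. After enlarging $C$ to cover bounded $t$, we obtain
\[
\Pp_{\theta,h}[\tau>t]\le Ce^{-\sqrt t}\qquad\text{for all }t\ge h^2\text{ and }\theta\in K.
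\]
This gives $\|\tau\|_p\le C_ph^2$. For $q\in(2,v)$, the inequalities of Minkowski and H\"older give
\[
\Bigl\|\sum_{t<\tau}(1+|R_{t+1}|)\Bigr\|_q\le C\sum_{t\ge0}(t+1)^\kappa\,\Pp_{\theta,h}[\tau>t]^{1/q-1/v}\le Ch^{2\kappa+2}.
\]
Another application of H\"older's inequality proves (i).

Now let $\theta\in V$. The same computation, with the exponential tail of Lemma~\ref{lem:land}, gives $\|\Gamma\|_2\le C$ under $\Pp_\theta$. The cycle laws $\Pp_\theta$ and $\Pp_{\theta,h}$ agree on $\{\tau\le h\}$, and under both the complement has probability at most $Ce^{-c_1h}$. By the Cauchy--Schwarz inequality, $\Gamma\,\ind{\tau>h}$ has mean at most $Ce^{-ch}$ under both laws. Since $|\Xi|\le C\Gamma$ and $\E_\theta[\Xi]=\Delta(\theta)\E_\theta[\tau]$, part (ii) follows. \qed

\subsection{Proof of Lemma~\ref{lem:est}}

Write $L(\theta)=\E_\theta[\tau]$ and $Q(\theta)=\sum_y\nu_\theta(y)r(y)$, so that $J=Q/L$. We first bound the weights. The score-aware weight is an average of path weights, which is why no assumption on the size of $x$ is needed.

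\begin{lemma}\label{lem:w}
Suppose that Assumptions~\ref{a:pol}, \ref{a:rew} and \ref{a:stab} hold, and let $q\in[2,v)$. There is $\delta_1>0$ such that, for each $\theta\in V$, the open ball $X$ of radius $\delta_1$ around $\theta$ lies in $O$ and consists of stable parameters. Under $\Pp_\theta$, uniformly in $\theta\in V$,
\begin{equation}\label{eq:env}
\bigl\|\ind{\tau>t}\,(1+|R_{t+1}|)\,|w_t(\cdot|\theta)|_{C^2(X)}\bigr\|_q\le Ce^{-ct}.
\end{equation}
Moreover, for $\theta'\in X$,
\begin{equation}\label{eq:unb}
L(\theta')=\E_\theta\Bigl[\sum_{t<\tau}w_t(\theta'|\theta)\Bigr],\qquad Q(\theta')=\E_\theta\Bigl[\sum_{t<\tau}w_t(\theta'|\theta)R_{t+1}\Bigr].
\end{equation}
In particular, $L$, $Q$ and $J$ are $C^2$ on $X$, with uniformly bounded $C^2$ norms.
\end{lemma}

\begin{proof}
Define $p$ by $2/p+1/v=1/q$. Choose $\delta_1$ so small that $X\subset O$ for all $\theta\in V$ and $2pB\delta_1<c_1$. By \eqref{eq:cm}, all parameters in $X$ are stable. By \eqref{eq:W}, we have $|W_t(\cdot|\theta)|_{C^2(X)}\le g_t:=Ce^{2B\delta_1t}$. The choice of $\delta_1$ gives $\sum_tg_t^p\,\Pp_\theta[\tau>t]\le C$. For path weights this proves
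\begin{equation}\label{eq:wp}
\sum_{t\ge0}\E_\theta\bigl[\ind{\tau>t}\,|w_t(\cdot|\theta)|^p_{C^2(X)}\bigr]\le C .
\end{equation}

The score-aware weight equals $\nu_{\theta'}(Y_t)/\nu_\theta(Y_t)$ on $X$. By change of measure,
\[
\nu_{\theta'}(y)=\sum_{t\ge0}\E_\theta\bigl[W_t(\theta'|\theta)\,\ind{\tau>t,\,Y_t=y}\bigr].
\]
This series converges in $C^2(X)$, and
\[
\Bigl|\frac{\nu_\cdot(y)}{\nu_\theta(y)}\Bigr|_{C^2(X)}\le\bar g(y):=\sum_{t\ge0}g_t\,\frac{\Pp_\theta[\tau>t,\,Y_t=y]}{\nu_\theta(y)} .
\]
The coefficients of the $g_t$ sum to one. Jensen's inequality therefore gives
\[
\sum_y\nu_\theta(y)\bar g(y)^p\le\sum_{t\ge0}g_t^p\,\Pp_\theta[\tau>t]\le C,
\]
which proves \eqref{eq:wp} for score-aware weights.

By H\"older's inequality and \eqref{eq:wp}, the left-hand side of \eqref{eq:env} is at most $C(t+1)^\kappa\,\Pp_\theta[\tau>t]^{1/p}$. This proves \eqref{eq:env}. The identities \eqref{eq:unb} follow by change of measure for path weights, and by summing against $\nu_\theta$ for score-aware weights. The last assertion follows from \eqref{eq:env}, dominated convergence, and $L\ge1$.
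\end{proof}

Condition on the history at time $t_m$, and write $\theta=\Theta_m$. The cycles of epoch $m$ are then independent and identically distributed. Their first $h_m\ge k_m$ steps have the law given by $\Pp_\theta$.

\emph{The local estimator.} Let $\theta\in V$ and $3/m<\delta_1$. Write $\widehat J_m=\widehat Q/\widehat L$, where both sums are divided by $N_m$, and set
\[
e_m=\sup_X\bigl(|\widehat Q-Q|+|\widehat L-L|+|\nabla\widehat Q-\nabla Q|+|\nabla\widehat L-\nabla L|\bigr).
\]
Apply \eqref{eq:max} to the cycle sums and to their partial derivatives, with
\[
F=\sum_{t<\tau\wedge h_m}(1+|R_{t+1}|)\,|w_t(\cdot|\theta)|_{C^2(X)} .
\]
By \eqref{eq:env}, we have $\|F\|_q\le C$. Also by \eqref{eq:env}, truncation at $h_m$ changes the means in \eqref{eq:unb}, and their gradients, by at most $Ce^{-cm^2}$. Hence $\|e_m\|_q\le CN_m^{-1/2}$.

Both weights equal $W_0$ at age $0$, so $\widehat L\ge e^{-B\delta_1}$ on $X$. The quotient rule then gives $\sup_X|\nabla\widehat J_m-\nabla J|\le Ce_m$ when $e_m\le1$. Since $\xi_m\le1$, we have $\xi_m\le Ce_m$ in all cases.

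\emph{The global estimator.} Let $\theta\in K$ be arbitrary, and let $k=k_m$. Write $\widetilde J_m=\widetilde Q/\widetilde L$ in the same way. By change of measure, the means of $\widetilde Q$ and $\widetilde L$ are exactly the numerator $Q_k$ and the denominator $L_k$ of $J_k$. On $K$ we have $\widetilde L\ge e^{-BD_K}$, $|J_k|\le Ck^{\kappa+1}$, and
\[
\widetilde J_m-J_k=\frac{(\widetilde Q-Q_k)-J_k(\widetilde L-L_k)}{\widetilde L}.
\]
By \eqref{eq:W} and Assumption~\ref{a:rew}, inequality \eqref{eq:max} applies on $K$ with $\|F\|_v\le e^{Ck}$. So $\|\sup_K|\widetilde J_m-J_k|\|_v\le e^{Ck}N_m^{-1/2}$. Markov's inequality gives
\[
\Pp[\cE_m^c]\le\exp\bigl(Ck_m+2v\sqrt m\bigr)N_m^{-v/2}\le CN_m^{-q/2},
\]
because $k_m=o(m)$, $N_m\ge b^m$ and $q<v$. \qed

\subsection{Proof of Lemma~\ref{lem:it}}

The variables $G_m$ and $\dM(\Theta_m)$ are bounded, so it suffices to consider $m$ above a deterministic threshold.

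\paragraph{The screening test.} For large $m$, Lemma~\ref{lem:land} gives $|J_{k_m}-J|\le\omega_m^2$ on $V$, and $J_{k_m}\le J^\star-3\omega_m$ on $K\setminus V$. On $\cE_m$ we thus have
\[
|\widetilde J_m-J|\le2\omega_m^2\ \text{ on }V,\qquad \widetilde J_m\le J^\star-2\omega_m\ \text{ on }K\setminus V .
\]
So the maximum of $\widetilde J_m$ over $K$ is within $2\omega_m^2$ of $J^\star$, and it is attained only in $V$. Using $4\omega_m^2\le\omega_m/2$, we obtain the following on $\cE_m$:
\begin{align}
\text{no jump}&\ \Longrightarrow\ \Theta_m\in V\ \text{ and }\ \Delta(\Theta_m)\le2\omega_m;\label{eq:t1}\\
\text{jump}&\ \Longrightarrow\ \Theta_{m+1}\in V\ \text{ and }\ \Delta(\Theta_{m+1})\le4\omega_m^2;\label{eq:t2}\\
\text{jump}&\ \Longrightarrow\ \Theta_m\notin V\ \text{ or }\ \Delta(\Theta_m)\ge\omega_m/2.\label{eq:t3}
\end{align}

\paragraph{Variant (G).} Let $\theta\in V$, let $\bar\theta$ be a nearest point of $\cM$, and let $e=\theta-\bar\theta$. Since $\nabla J(\bar\theta)=0$ and $\cM$ is compact, Taylor's formula gives, uniformly as $|e|\to0$,
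\[
\nabla J(\theta)=\Hess J(\bar\theta)\,e+o(|e|),\qquad \Delta(\theta)=-\tfrac12e^\top\Hess J(\bar\theta)\,e+o(|e|^2).
\]
Thus $\langle\nabla J(\theta),e\rangle=-2\Delta(\theta)+o(|e|^2)$. If $\delta_0$ is small enough, there is $\Lambda\ge c_0$ such that, on $V$,
\begin{equation}\label{eq:angle}
\langle\nabla J(\theta),e\rangle\le-c_0|e|^2,\qquad|\nabla J(\theta)|\le\Lambda|e|,\qquad\Delta(\theta)\le\Lambda|e|^2 .
\end{equation}
Set $\alpha_0=c_0/\Lambda^2$ and $\varrho=1-c_0\alpha/2\in[\frac12,1)$. For $\alpha\le\alpha_0$,
\[
|e+\alpha\nabla J(\theta)|^2\le(1-2c_0\alpha+\Lambda^2\alpha^2)|e|^2\le(1-c_0\alpha)|e|^2\le\varrho^2|e|^2 .
\]

Suppose that $\cE_m$ holds and there is no jump. Then $\Theta_m\in V$ by \eqref{eq:t1}. The projection onto $K$ is nonexpansive and fixes $\bar\theta$. So $\dM(\Theta_{m+1})\le\varrho\,\dM(\Theta_m)+\alpha\xi_m$ whenever $\xi_m<1$.

Suppose that $\cE_m$ holds and there is a jump. Then \eqref{eq:t2} gives $\dM(\Theta_{m+1})\le C\omega_m$, while \eqref{eq:t3} and \eqref{eq:angle} give $\dM(\Theta_m)\ge\min\{\delta_0,c\sqrt{\omega_m}\}$. Hence $\dM(\Theta_{m+1})\le\frac12\dM(\Theta_m)$ for large $m$.

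Since $\dM\le D_K$ on $K$, in all cases
\[
\dM(\Theta_{m+1})\le\varrho\,\dM(\Theta_m)+(\alpha+D_K)\,\xi_m+D_K\,\ind{\cE_m^c}.
\]
Lemma~\ref{lem:est} now gives $\|\dM(\Theta_{m+1})\|_q\le\varrho\,\|\dM(\Theta_m)\|_q+Cb^{-m/2}$. Because $\varrho\sqrt b\le(1-c_0\alpha/2)(1+c_0\alpha/2)<1$, iteration yields $\|\dM(\Theta_m)\|_q\le Cb^{-m/2}$. Finally, $\beta=1$, and $G_m\le C\dM(\Theta_m)$ by \eqref{eq:angle} and the definition of $V$.

\paragraph{Variant (S).} We first show that, for large $m$,
\begin{equation}\label{eq:sl}
\cE_m\text{ and no jump}\ \Longrightarrow\ \Theta_{m+1}\in V\ \text{ and }\ G_{m+1}\le C\xi_m .
\end{equation}
Let $\bar\theta\in\cM$ be nearest to $\Theta_m$. By \eqref{eq:t1}, we have $|\bar\theta-\Theta_m|\le(2\omega_m/c_0)^{1/\gamma}\le1/m$. So $\dM(\Theta_{m+1})\le2/m$ and $\Theta_{m+1}\in V$. As $G_{m+1}$ is bounded, we may assume that $\xi_m<1$. Then $\widehat J_m-J$ is $\xi_m$-Lipschitz on the convex set $K_m=\{\theta\in K:|\theta-\Theta_m|\le3/m\}$.

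Since $\bar\theta$ maximizes $J$, we have $\slope_m(\bar\theta)\le\xi_m$. The point $\bar\theta$ is a candidate in the slope step, so $\slope_m(\Theta_{m+1})\le\xi_m$ as well. A point $\bar\theta'\in\cM$ nearest to $\Theta_{m+1}$ lies in $K_m$. Therefore
\[
c_0\,\dM(\Theta_{m+1})^\gamma\le\Delta(\Theta_{m+1})=J(\bar\theta')-J(\Theta_{m+1})\le2\xi_m\,\dM(\Theta_{m+1}).
\]
It follows that $\dM(\Theta_{m+1})\le C\xi_m^{1/(\gamma-1)}$, and then that $\Delta(\Theta_{m+1})\le C\xi_m^{2\beta}$. This proves \eqref{eq:sl}.

Now suppose that $\cE_{m-1}\cap\cE_m$ holds and that epoch $m$ ends with a jump. For large $m$ we have $4\omega_{m-1}^2<\omega_m/2$. So \eqref{eq:t2} at $m-1$ and \eqref{eq:t3} at $m$ show that epoch $m-1$ did not end with a jump. By \eqref{eq:sl}, $\Theta_m\in V$ and $G_m\le C\xi_{m-1}$. By \eqref{eq:t2} and \eqref{eq:t3} at $m$, we have $G_{m+1}\le G_m$. In all cases, therefore,
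\[
G_{m+1}\le C\bigl(\xi_m+\xi_{m-1}+\ind{\cE_m^c}+\ind{\cE_{m-1}^c}\bigr).
\]
Lemma~\ref{lem:est} completes the proof. \qed

\subsection{Combining the Bounds}

\paragraph{Part (i).} Fix $q'\in(q,v)$. Given the history at time $t_j$, the length of epoch $j$ is a sum of $N_j$ independent and identically distributed cycle lengths. By Lemma~\ref{lem:cyc}, each has $L^{q'}$ norm at most $Cj^4$ and mean at most $C_0+Cj^4\ind{\Theta_j\notin V}$, for a constant $C_0$. Using \eqref{eq:max} with a one-point index set, and then Lemma~\ref{lem:it}, we get
\[
\bigl\|(t_{j+1}-t_j-C_0N_j)^+\bigr\|_{q'}\le Cj^4\bigl(N_j^{1/2}+N_j\|G_j\|_{q'}\bigr)\le Cj^4b^{j/2}.
\]
Sum over $j<m$ and apply Markov's inequality. For a large enough constant $C_1$,
\[
\Pp[t_m>C_1b^m]\le Cm^{4q'}b^{-mq'/2}\le Cb^{-mq/2}.
\]
The assertion is trivial for bounded $T$. Otherwise, let $m\ge1$ be the largest integer with $C_1b^m\le T$. If $t_m\le T$, then $m(t)\ge m$ for all $t\ge T$. Also, $\Delta(\Theta_j)>\epsilon$ implies $G_j\ge\epsilon^{1/(2\beta)}$. The probability in (i) is thus at most
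\[
\Pp[t_m>T]+\sum_{j\ge m}\epsilon^{-q/(2\beta)}\,\E[G_j^q]\le C\epsilon^{-q/(2\beta)}b^{-mq/2}\le C(\epsilon^{1/\beta}T)^{-q/2}.
\]

\paragraph{Part (ii).} Number all cycles consecutively. Let $\sigma_i$, $\tau_i$, $\Xi_i$ and $\Gamma_i$ be the starting time of cycle $i$ and its values of $\tau$, $\Xi$ and $\Gamma$. The epoch $m_i$ of cycle $i$ is deterministic.

At most $T$ cycles start before time $T$. If $i$ is the last of them, then $\tau_i\ge T-\sigma_i$. So the terms of $\Xi_i$ that lie beyond the horizon have total absolute value at most $C\Gamma_i/(T-\sigma_i)^2$. Hence
\[
TJ^\star-\sum_{t=1}^TR_t\le\sum_{i\le T:\ \sigma_i<T}\Bigl(\Xi_i+\frac{C\,\Gamma_i}{(T-\sigma_i)^2}\Bigr).
\]
Condition the $i$th term on the history at time $\sigma_i$, which determines whether $\sigma_i<T$. By Lemma~\ref{lem:cyc}, the conditional mean of the bracket is at most
\[
C\bigl(G_{m_i}^{2\beta}+e^{-cm_i^2}+(T-\sigma_i)^{-2}\bigr)+Cm_i^{4\kappa+12}\,\ind{\Theta_{m_i}\notin V}.
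\]
The $\sigma_i$ are distinct integers, so the terms $(T-\sigma_i)^{-2}$ sum to at most $2$. For $i\le T$ we have $m_i\le1+\log_bT$. Therefore
\[
\Reg(T)\le C+C\sum_{m\le1+\log_bT}N_m\Bigl(\E[G_m^{2\beta}]+e^{-cm^2}+m^{4\kappa+12}\,\Pp[\Theta_m\notin V]\Bigr).
\]
Fix $q\in(2,v)$. Since $\Pp[\Theta_m\notin V]\le CN_m^{-q/2}$, the last two terms contribute a bounded amount. Since $G_m$ is bounded, Lemma~\ref{lem:it} gives $\E[G_m^{2\beta}]\le CN_m^{-\min\{\beta,q/2\}}$. The remaining sum is $O(1)$ if $\beta>1$, $O(\log T)$ if $\beta=1$, and $O(T^{1-\beta})$ if $\beta<1$. These are the three cases of (ii).

\paragraph{Part (iii).} Lemma~\ref{lem:it} gives $\sum_m\E[G_m^2]<\infty$. So $G_m\to0$ almost surely, and then $\dM(\Theta_m)\to0$ by Assumption~\ref{a:gro}. Epoch $m$ uses the sweep with probability at most $\Pp[\Theta_m\notin V]+CN_me^{-c_1m^2}$. By \eqref{eq:t3}, for large $m$ it ends with a jump with probability at most
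\[
\Pp[\cE_m^c]+\Pp\bigl[G_m\ge(\omega_m/2)^{1/(2\beta)}\bigr]\le Ce^{\sqrt m/\beta}\,b^{-m}.
\]
Both bounds are summable, and the Borel--Cantelli lemma applies. \qed

\section{Proof of Corollary~\ref{cor:local}}\label{app:local}

The assumptions of \citet{CJSS} provide an open ball $O$ around $\theta^\star$ with the following properties. The rewards are $R_{t+1}=r(Y_t)$, each $\theta\in O$ is stable, and the product form holds. There are $\cL\ge1$, $\lambda\in(0,1)$ and $v\ge16$ such that, for $\theta\in O$, the kernel $P_\theta$ of the state--action chain and its stationary law $\tilde p_\theta$ satisfy
\[
P_\theta\cL^v\le\lambda\cL^v+C,\qquad|P_\theta^t(y,y')-\tilde p_\theta(y')|\le C\lambda^t\cL(y),\qquad|r|\le C\cL .
\]
Finally, the maximizers in $O$ form a $C^2$ manifold $\cM'$, along which the rank of $\Hess J$ equals the codimension of $\cM'$. We shrink $O$ so that Assumption~\ref{a:pol} holds on it, and we take $\mathfrak r_0$ small enough that $K\subset O$.

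\emph{Rewards.} The drift inequality makes $\cL^v$ integrable under $\tilde p_{\theta^\star}$ \citep[Theorem~14.3.7]{MT}. So $\E_{\theta^\star}[\cL(Y_0)^v]$ is finite. By Assumption~\ref{a:pol}, $\E_\theta[\cL(Y_0)^v]$ is bounded on $K$. Iterating the drift inequality bounds $\E_{\boldsymbol\theta}[\cL(Y_t)^v]$ uniformly in $t$ and in the sequence $\boldsymbol\theta$. Hence Assumption~\ref{a:rew} holds with $\kappa=0$.

\emph{Stability.} In the second inequality, fix $y'=(s_0,a')$ and average over $y=(s_0,a)$ with $a\sim\pi(\cdot|s_0,\theta)$. This shows that $\Pp_\theta[S_t=s_0]$ converges to $p(s_0|\theta)>0$ geometrically fast. Kendall's theorem \citep[Theorem~15.1.1]{MT} states that the renewal time then has an exponential moment. So Assumption~\ref{a:stab}(b) holds. Lemma~\ref{lem:w}, applied to a small ball centered at $\theta^\star$, shows that $J$ is $C^2$ near $\theta^\star$.

\emph{Growth.} We have $\cM=\cM'\cap K$, and $\nabla J=0$ on $\cM'$. Near $\theta^\star$, the manifold $\cM'$ is a graph $\phi(u)=\theta^\star+u+\psi(u)$ over a ball of its tangent space. Here $\psi$ takes values in the normal space, $\psi(0)=0$, and $\psi$ is $\frac1{24}$-Lipschitz.

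Let $\mathfrak r_0$ be small, let $\theta\in K$, and let $\phi(u)$ be a nearest point of $\cM'$, at distance $e$ from $\theta$. Then $e\le|\theta-\theta^\star|\le3\mathfrak r/2$ and $|u|\le3\mathfrak r$. The vector $\theta-\phi(u)$ is normal to $\cM'$. By the rank condition, the Hessian is negative definite on the normal spaces, uniformly near $\theta^\star$. Taylor's formula gives $\Delta(\theta)\ge ce^2$.

It remains to show that $\dM(\theta)\le25e$. If $e\ge\mathfrak r/4$, then $\dM(\theta)\le|\theta-\theta^\star|\le6e$. Otherwise, let $s=4e/\mathfrak r<1$ and $\theta'=\phi((1-s)u)$. Then
\[
|\theta'-(1-s)\phi(u)-s\theta^\star|=|\psi((1-s)u)-(1-s)\psi(u)|\le\tfrac{2}{24}s|u|\le s\mathfrak r/4 .
\]
The distance from $\theta'$ to the center of $K$ is thus at most $(1-s)(\mathfrak r+e)+s\mathfrak r/2+s\mathfrak r/4\le\mathfrak r$. So $\theta'\in\cM$, and $|\theta-\theta'|\le e+2s|u|\le25e$.

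Assumption~\ref{a:gro} therefore holds with $\gamma=2$. Taking $q=14$ in Theorem~\ref{thm:main} gives the stated bounds. \qed

\section{Proof of Proposition~\ref{prop:an}}\label{app:an}

Let $\theta\in\cM$. On a small complex ball of radius $\delta$ around $\theta$, the weight $W_t(\cdot|\theta)$ is holomorphic and bounded by $e^{C\delta(t+1)}$. By \eqref{eq:tail}, the series \eqref{eq:unb} with path weights converge uniformly on this ball if $\delta$ is small. So $Q$ and $L$ are real-analytic near $\cM$. Since $L\ge1$, so is $J$.

Cover $\cM$ by finitely many open balls whose closures lie in the domain of analyticity. Let $X$ be the intersection of $K$ with the union of these closures. Then $X$ is compact and semialgebraic, and $\Delta|_X$ is continuous and subanalytic, with zero set $\cM$. \L ojasiewicz's inequality \citep[Theorem~6.4 and Remark~6.5]{BM} states that such a function satisfies $|\Delta|\ge c\,\dM^{\,\gamma}$ on $X$, for some $c,\gamma>0$. Where $\dM\le1$, the exponent can be increased to exceed $1$. \qed

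\section{Proof of Proposition~\ref{prop:low}}\label{app:low}

\emph{The family.} The actions are $\{1,2,3\}$ and the states are $\{1,2,3\}\times\{-1,1\}$. The dynamics are $S_{t+1}=(A_t,Z_{t+1})$, where the $Z_t$ are independent signs with mean $u$. The reward depends only on the current state. It is $z$ in state $(1,z)$, $-z$ in state $(2,z)$, and $-1$ in state $(3,z)$. On a small neighborhood of $K=[-1,1]$, define state-independent policies by
\[
\pi(1|\theta)=\frac{3-|\theta|^\gamma+\theta}8,\qquad\pi(2|\theta)=\frac{3-|\theta|^\gamma-\theta}8,\qquad\pi(3|\theta)=\frac{1+|\theta|^\gamma}4 .
\]
The stationary law is $p((a,z)|\theta)=\pi(a|\theta)(1+uz)/2$. It has product form, with $\rho_i=\pi(i|\cdot)$ and $x_i(a,z)=\ind{a=i}$. For $\theta\in K$, every transition probability is at least $1/32$. The objective is
\[
J_u(\theta)=\tfrac14\bigl(u\theta-|\theta|^\gamma-1\bigr).
\]
Its maximizer $\theta_u^\star=\mathrm{sign}(u)(|u|/\gamma)^{1/(\gamma-1)}$ lies in the interior of $K$. The uniform convexity of $|\cdot|^\gamma$ gives $\Delta_u(\theta)\ge c\,|\theta-\theta_u^\star|^\gamma$, with $c$ depending only on $\gamma$. So all the assumptions hold with common constants. Since $\E_u[R_{t+2}]=\E_u[J_u(\theta_t)]$,
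\begin{equation}\label{eq:lowreg}
\Reg_u(T)\ge\sum_{t=1}^{T-2}\E_u[\Delta_u(\theta_t)]-2 .
\end{equation}

\emph{A two-point bound.} The parameter $\theta_t$ is a function of $Z_1,\dots,Z_t$ and of independent randomness whose law does not depend on $u$. The relative entropy between signs with means $u,u'\in[-\frac12,\frac12]$ is at most $\frac43(u-u')^2$. If $|u-u'|\le1/(2\sqrt t)$, then Pinsker's inequality bounds the total variation distance between the two laws of $\theta_t$ by $\frac12$. In that case,
\begin{equation}\label{eq:two}
\E_u[\Delta_u(\theta_t)]+\E_{u'}[\Delta_{u'}(\theta_t)]\ge\tfrac12\min_K(\Delta_u+\Delta_{u'}).
\end{equation}

\emph{Polynomial rates.} Take $u=1/(4\sqrt T)$ and $u'=-u$. Then
\[
\Delta_u(\theta)+\Delta_{-u}(\theta)=\tfrac12(\gamma-1)(u/\gamma)^{\gamma/(\gamma-1)}+\tfrac12|\theta|^\gamma\ge cT^{-\beta}.
\]
Inequality \eqref{eq:two} applies for all $t\le T$. The case $t=T$ gives the first assertion. Summing over $t$ in \eqref{eq:lowreg} gives the regret bound for $\gamma>2$.

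\emph{The logarithmic rate.} For $\gamma=2$ we have $\Delta_u(\theta)=\frac14(\theta-u/2)^2$. With $u'=u+1/(2\sqrt t)$, the right-hand side of \eqref{eq:two} equals $1/(256t)$. Integrating over $u\in[-\frac12,0]$ gives
\[
\int_{-1/2}^{1/2}\E_u[\Delta_u(\theta_t)]\,du\ge\frac1{1024\,t}.
\]
By \eqref{eq:lowreg}, the average of $\Reg_u(T)$ over $u$ is at least $c\log T$ for large $T$. \qed

\section{Proof of Proposition~\ref{prop:mm1}}\label{app:mm1}

We use two formulas from \citet[Appendix~B.1]{CJSS}. For stable $\theta$,
\[
p(s|\theta)\propto n_s:=\prod_{j<s}\frac{\lambda u_{\min(j,k)}}{\mu},\qquad J(\theta)=g\,\Pp[A=\text{admit}]-\frac\eta\lambda\,\E[S],
\]
where $(S,A)$ is stationary. The first formula gives Assumption~\ref{a:pf}. Assumption~\ref{a:pol} holds for logistic policies. Since $S_t\le t$, we have $|R_{t+1}|\le g+\eta(t+1)E_t$, where $E_t$ is an exponential interarrival time. So Assumption~\ref{a:rew} holds for every $v$, with $\kappa=1$.

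\emph{Stability.} We have $r(s,a)\to-\infty$ as $s\to\infty$, and $J$ is finite at stable parameters. This gives the first part of Assumption~\ref{a:stab}(a). Next, $S_{t+1}=(S_t+I_t-D_t)^+$, where $I_t$ is the admission indicator and $D_t$ is an independent number of potential services, with mean $\mu/\lambda$. If $\lambda u_k<\mu$ and $c>0$ is small, then
\[
\lim_{s\to\infty}\E_\theta\bigl[e^{c(S_{t+1}-s)}\mid S_t=s\bigr]=(1-u_k+u_ke^c)\,\E[e^{-cD_t}]<1 .
\]
So $e^{cs}$ satisfies a geometric drift inequality outside a finite set. Hence every stable parameter is geometrically stable \citep[Chapter~15]{MT}.

\emph{Growth.} By Lemma~\ref{lem:land}, $\cM$ is a compact set of stable parameters. So there is a box $K'\subset K$ of stable parameters that contains a neighborhood of $\cM$ in $K$. On $K'$, use the coordinates $z=(n_1,\dots,n_k,y)$, where $n_0=1$ and
\[
y=\sum_{s\ge k}n_s=\frac{n_k}{1-\lambda u_k/\mu}.
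\]
The box constraints become bounds on the ratios $n_{i+1}/n_i$ and $n_k/y$. So $\theta\mapsto z$ is a bi-Lipschitz map from $K'$ onto a polytope $\mathcal P$.

Let $Z=\sum_{s<k}n_s+y$. Summing the geometric tail gives
\[
Z\,\Pp[A=\text{admit}]=\frac\mu\lambda(Z-1),\qquad Z\,\E[S]=\sum_{s<k}sn_s+(k-1)y+\frac{y^2}{n_k}.
\]
Hence $f=Z\Delta$ is the sum of an affine function of $z$ and $\eta y^2/(\lambda n_k)$. Let $z^\star$ be a zero of $f$, and let $\vartheta$ be the value of $y/n_k$ at $z^\star$. Completing the square gives
\[
f(z)=f_0(z)+\frac\eta\lambda\,\frac{(y-\vartheta n_k)^2}{n_k},
\]
where $f_0$ is affine and $f_0(z^\star)=0$. The second term has zero gradient at $z^\star$, and $z^\star$ minimizes $f$ on the convex set $\mathcal P$. So $f_0\ge0$ on $\mathcal P$.

The zero set of $f$ is therefore $\{z\in\mathcal P:f_0(z)=0,\ y=\vartheta n_k\}$. By \citet{Hoffman}, the distance to the solution set of a consistent system of linear inequalities is at most a constant times the residual. For $z\in\mathcal P$, that distance is thus at most
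\[
C\bigl(f_0(z)+|y-\vartheta n_k|\bigr)\le C\sqrt{f(z)}.
\]
Since $Z$ is bounded on $\mathcal P$, Assumption~\ref{a:gro} holds with $\gamma=2$. \qed

\end{document}
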